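# Universally minimax and universally admissible estimators of a normal variance

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of a multivariate normal distribution with unknown mean is estimated under all nondecreasing functions of the entropy loss at once. We show that Stein's truncated estimator, although inadmissible, cannot be improved for all of these losses. Any estimator that dominates it in entropy risk makes some arbitrarily large losses more probable when the mean is zero. A concavity criterion shows that all of Maruyama's smooth minimax estimators are universally admissible too, for the quadratic as well as the entropy loss. We also obtain analytic estimators that are universally admissible and whose entropy loss is stochastically smaller than that of the usual estimator.

## 1 Introduction

We observe $X\sim N_p(\theta,\sigma^2I_p)$ and, independently, $S\sim\sigma^2\chi^2_n$, where $n,p\ge1$ and both $\theta$ and $\sigma^2$ are unknown. Put $N=n+p$, $T=S+\|X\|^2$, $Z=\|X\|^2/S$ and $\lambda=\|\theta\|^2/\sigma^2$. An estimator $\delta$ of $\sigma^2$ is judged by the entropy loss $L(\delta/\sigma^2)$, where $L(u)=u-\log u-1$, or by the quadratic loss $(\delta/\sigma^2-1)^2$. We write $m=n$ for the former and $m=n+2$ for the latter, so that the best affine equivariant estimator is $\delta_0=S/m$.

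Stein (1964) improved on $\delta_0$ by $\delta^{ST}=\phi^{ST}(Z)S$, where $\phi^{ST}(z)=\min\{1/m,(1+z)/(m+p)\}$. Maruyama (1998) introduced the analytic minimax estimators $\delta^V_\alpha=\phi^V_\alpha(Z)S$, where

$$\phi^V_\alpha(z)=\frac1{m+p}\,\frac{\int_0^1v^{\alpha p/2-1}(1+vz)^{-\alpha(m+p)/2}\,dv}{\int_0^1v^{\alpha p/2-1}(1+vz)^{-\alpha(m+p)/2-1}\,dv},\qquad\alpha\ge1.$$

They connect the generalized Bayes estimator of Brewster and Zidek (1974), at $\alpha=1$, with $\delta^{ST}$, at $\alpha=\infty$. His motive was that the first gains nothing at $\lambda=0$, while the second is inadmissible. Other improvements are given by Kubokawa (1994), Maruyama and Strawderman (2006), Maruyama (2026) and Kourouklis (2026). In these works the estimator is tailored to a loss fixed in advance. We ask what can be achieved when it is not.

Following Hwang (1985), call $\delta$ *stochastically as good as* $\delta'$ if

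$$P\{L(\delta/\sigma^2)\le c\}\ge P\{L(\delta'/\sigma^2)\le c\}\quad\text{for all }c>0\text{ and all }(\theta,\sigma^2).\tag{1.1}$$

Equivalently, its risk is no larger under $g(L)$ for every nondecreasing $g\ge0$. We call $\delta'$ *universally admissible* if no $\delta$ satisfies (1.1) with strict inequality somewhere. The definition for the quadratic loss is analogous. For a normal mean, universal admissibility was studied by Brown and Hwang (1989), and under constraints by Cohen and Kushary (1998).

The entropy loss suits this question because the density of $\log\{S/(n\sigma^2)\}$ is a decreasing function of $L(S/(n\sigma^2))$. Hence $S/n$ is best equivariant, and so minimax (Kiefer 1957), for every $g(L)$. We call an estimator *universally minimax* if it is stochastically as good as $S/n$. Stein's estimator has this property, as follows from Brewster and Zidek's treatment of bowl-shaped losses; see also Nagata (1989). To our knowledge, no estimator of $\sigma^2$ has been shown to be both universally minimax and universally admissible.

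We show that $\delta^{ST}$ is one, for all $n$ and $p$. So is the analytic estimator $\delta^U_\alpha$, $\alpha\ge1$, defined as the root $\delta$ of

$$\frac S\delta=n+k_\alpha\!\left(\frac{\|X\|^2}\delta\right),\qquad k_\alpha(x)=\frac p{{}_1F_1(1;\alpha p/2+1;\alpha x/2)}.\tag{1.2}$$

The main result, Theorem 2.2, is a concavity criterion for universal admissibility among all estimators, equivariant or not. It also covers every $\delta^V_\alpha$, for both losses. Theorem 2.3 shows that any improvement on $\delta^{ST}$ in entropy risk is paid for in the tail of the loss at $\lambda=0$.

Two propositions mark the limits of these results. Stein's estimator can be improved at all levels $c$ below any given bound. For $n\ge18$ and large $p$, no universally minimax estimator $\phi(Z)S$ is admissible in the ordinary sense.

## 2 Main results

The loss is the entropy loss unless stated otherwise. We write $f_k$ and $F_k$ for the density and distribution function of $\chi^2_k$, and $C$ for positive constants. For $c>0$ let $a<1<b$ be the roots of $L(u)=c$, so that

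$$ae^{-a}=be^{-b},\qquad\log(b/a)=b-a.\tag{2.1}$$

We use the usual Poisson variable $J$ with mean $\lambda/2$. Given $J=j$, the variables $T/\sigma^2\sim\chi^2_{N+2j}$ and $W=\|X\|^2/T\sim\mathrm{Beta}(p/2+j,n/2)$ are independent.

We begin by deriving (1.2). Put $\eta=1/\sigma^2$. Brewster and Zidek's prior takes $\theta\sim N_p(0,(\tau^{-1}-\eta^{-1})I_p)$ and gives $(\tau,\eta)$ the measure $d\tau\,d\eta/(\tau\eta)$ on $0<\tau<\eta$. The posterior density of $\log\eta$ is then proportional to $\eta^{n/2}e^{-\eta S/2}F_p(\eta\|X\|^2)$. Since

$$k_1(x)=2xf_p(x)/F_p(x),\tag{2.2}$$

the mode is at $\eta=1/\delta^U_1$. Multiplying $n$, $p$, $S$ and $\|X\|^2$ by $\alpha$ turns $\delta^V_1$ into $\delta^V_\alpha$, and the same operation turns $\delta^U_1$ into $\delta^U_\alpha$.

As in Maruyama (1998), monotonicity can be read from a series:

$$\frac p{k_\alpha(x)}=\sum_{j=0}^\infty\frac{x^j}{(p+2/\alpha)(p+4/\alpha)\cdots(p+2j/\alpha)}.$$

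Thus $k_\alpha$ decreases from $p$ to $0$ in $x$. Equation (1.2) therefore has a unique root, which is analytic by the implicit function theorem. For $x>0$, $k_\alpha(x)$ decreases strictly in $\alpha$ to $k_\infty(x)=(p-x)_+$. Hence $\delta^U_\alpha$ increases to $\delta^U_\infty=\min(S/n,T/N)=\delta^{ST}$.

**Lemma 2.1.** *For $0<\alpha<\infty$, $k_\alpha$ is strictly convex. For either loss, $\phi^V_\alpha$ is concave, $\phi^V_\alpha(0)=1/(m+p)$, $\phi^V_\alpha\le\phi^{ST}$, and $1/m-\phi^V_\alpha(z)=O(z^{-\alpha m/2})$ as $z\to\infty$.*

*Proof.* Let $A=\alpha p/2$. We treat two cases together:

$$\iota=0,\quad B=1,\quad q(v)=v^{A-1}e^{-v};\qquad\qquad\iota=1,\quad B=\alpha m/2,\quad q(v)=v^{A-1}(1+v)^{-A-B-1}.$$

The truncated mean $\mu(z)=\int_0^zvq(v)\,dv/\int_0^zq(v)\,dv$ is smooth on $[0,\infty)$, with $\mu(z)\le z$, $\mu'>0$ and $\mu'(0)=A/(A+1)$. Since $\{v(1+\iota v)q(v)\}'=(A-Bv)q(v)$, we have

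$$y(z):=A-B\mu(z)=\frac{z(1+\iota z)q(z)}{\int_0^zq(v)\,dv}>0.$$

In the first case $k_\alpha(x)=(2/\alpha)y(\alpha x/2)$. In the second, $\phi^V_\alpha=(1+\mu)/(m+p)=1/m-y/\{B(m+p)\}$. So it remains only to prove $y''>0$.

The function $y$ satisfies $z(1+\iota z)y'=y(A-Bz-y)$. Differentiating twice gives

$$z(1+\iota z)y'''+(2+4\iota z+Bz+2y-A)y''=-2y'(B+\iota+y').$$

We have $y(0)=A$ and $-B<y'(0)<0$, so $y''(0)>0$. At a first zero of $y''$ we would have $-B<y'<0$, and hence $y'''>0$, which is impossible. □

**Theorem 2.1.** *For $1\le\alpha\le\infty$, every $c>0$ and every $(\theta,\sigma^2)$, including $\theta=0$,*

$$P\{L(\delta^U_\alpha/\sigma^2)\le c\}>P\{L(\delta_0/\sigma^2)\le c\}.$$

*For $0<\alpha<1$, $\delta^U_\alpha$ is not universally minimax.*

*Proof.* We express the difference as an integral, in the manner of Kubokawa (1994). Let $\sigma^2=1$ and $k=k_\alpha$, and let $F$ be the distribution function of $\|X\|^2$. The event $\delta^U_\alpha\le u$ is the event $S\le u\{n+k(\|X\|^2/u)\}$. Therefore

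$$P(\delta^U_\alpha\le u)-F_n(nu)=\int_0^\infty\{-k'(x)\}\,u f_n\bigl(u\{n+k(x)\}\bigr)F(ux)\,dx.$$

By (2.1), the difference of the two probabilities in the theorem equals

$$\frac{(ae^{-a})^{n/2}}{2^{n/2}\Gamma(n/2)}\int_0^\infty(-k')(n+k)^{n/2-1}\bigl[e^{-bk/2}F(bx)-e^{-ak/2}F(ax)\bigr]dx.\tag{2.3}$$

The ratio $F/F_p$ is nondecreasing, by the monotone likelihood ratio property. By (2.1), the probability measure $du/\{u\log(b/a)\}$ on $[a,b]$ has mean one. Hence (2.2), Lemma 2.1 and Jensen's inequality give

$$\log\frac{F(bx)}{F(ax)}\ge\log\frac{F_p(bx)}{F_p(ax)}=\frac12\int_a^bk_1(ux)\frac{du}u>\frac{b-a}2\,k_1(x).$$

If $\alpha\ge1$, then $k\le k_1$ and the bracket in (2.3) is positive.

If $\alpha<1$ and $\theta=0$, the bracket divided by $b-a$ converges boundedly, as $c\to0$, to $e^{-k/2}F_p(x)(k_1-k)/2<0$. So (2.3) is negative for small $c$. □

We turn to admissibility. For either loss, let $\mathcal C$ be the class of estimators $\delta^*=\phi(Z)S$ such that $\phi$ is concave on $[0,\infty)$ and

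$$\phi(0)=\frac1{m+p},\qquad\phi\le\phi^{ST},\qquad\frac1m-\phi(z)=O(z^{-\beta})\ \text{ as }z\to\infty,\text{ for some }\beta>0.$$

Such a $\phi$ is nondecreasing, and we may take $\beta<1/2$.

**Theorem 2.2.** *Let $\delta^*\in\mathcal C$ and let $\delta$ be any estimator. Each of the following conditions, assumed for all $(\theta,\sigma^2)$, implies $\delta=\delta^*$ almost everywhere.*

*(i) (Quadratic loss, $m=n+2$.) $E|\delta/\sigma^2-1|^r\le E|\delta^*/\sigma^2-1|^r$ for $r=2$ and for all $r$ in a fixed sequence tending to infinity.*

*(ii) (Entropy loss, $m=n$.) $EL(\delta/\sigma^2)\le EL(\delta^*/\sigma^2)$ and, for a fixed $c_0$,*

$$E\{L(\delta/\sigma^2)-c\}_+\le E\{L(\delta^*/\sigma^2)-c\}_+\quad\text{for all }c\ge c_0.\tag{2.4}$$

*In particular, every member of $\mathcal C$ is universally admissible.*

**Corollary 2.1.** *For either loss, $\delta^{ST}$ and all $\delta^V_\alpha$ are universally admissible. For the entropy loss, $\delta^{ST}$ and $\delta^U_\alpha$, $\alpha\ge1$, are both universally minimax and universally admissible.*

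*Proof.* Clearly $\delta^{ST}\in\mathcal C$, and $\delta^V_\alpha\in\mathcal C$ by Lemma 2.1. As a function of $(u,s)=(\|x\|^2,s)$, $\delta^U_\alpha$ is positive and homogeneous of degree one. The set $\{\delta^U_\alpha\ge1\}=\{s\ge n+k_\alpha(u)\}$ is convex by Lemma 2.1, so this function is concave. The other conditions for $\mathcal C$ hold because $k_\alpha(0)=p$, $k_\alpha\ge k_\infty$, and $k_\alpha$ decays exponentially. □

In the proof of Theorem 2.2 we also use the coordinates $(x,t)$, where $t=s+\|x\|^2$. The function $s\phi(u/s)$ is concave in $(u,s)$, hence in $(u,t)$. For fixed $t$ it is largest at $u=0$, so it is nonincreasing in $u$. Therefore **$\delta^*$ is concave in $(x,t)$**. The density of $(X,S)$ is

$$C\eta^{N/2}s^{n/2-1}e^{-\eta Q_\theta/2},\qquad Q_\theta=s+\|x-\theta\|^2=t-2\theta'x+\|\theta\|^2,\tag{2.5}$$

and $Q_\theta$ is affine in $(x,t)$.

We shall use remote parameter values to show that $\delta\le\delta^*$, as Birnbaum (1955) and Stein (1956) did for tests with convex acceptance regions. The following application of Blyth's (1951) method then finishes the proof.

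**Lemma 2.2.** *Let $\delta^*\in\mathcal C$, for either loss. If $\delta\le\delta^*$ a.e., and the risk of $\delta$ is at most that of $\delta^*$ at $\theta=0$ for every $\sigma^2$, then $\delta=\delta^*$ a.e.*

*Proof.* Put $\theta=0$ and give $\eta$ the prior $e^{-\epsilon|\log\eta|}d\eta/\eta$, of mass $2/\epsilon$. The posterior expected loss $\rho_\epsilon(d,t)$ of the action $d$ is strictly convex in $d$. Its minimizer $d_\epsilon$ is $1/E(\eta\mid t)$ or $E(\eta\mid t)/E(\eta^2\mid t)$, according to the loss.

The weight $e^{-\epsilon|\log\eta|}$ differs from its value at $\eta=1/t$ by a factor between $e^{-\epsilon|\log\eta t|}$ and $e^{\epsilon|\log\eta t|}$. Hence $d_\epsilon=t\{1+O(\epsilon)\}/(m+p)$, and $\rho_\epsilon(t/(m+p),t)-\rho_\epsilon(d_\epsilon,t)\le C\epsilon^2$, uniformly in $t$. As $\delta\le\delta^*\le t/(m+p)$, it follows that

$$\rho_\epsilon(\delta,t)-\rho_\epsilon(\delta^*,t)+C\epsilon^2\ge0.$$

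By assumption, the integral of the left side against the marginal measure is at most $2C\epsilon$. Fatou's lemma shows that $\rho_0(\delta,t)=\rho_0(\delta^*,t)$ a.e. Since $\rho_0(\cdot,t)$ is strictly decreasing to the left of $t/(m+p)$, the lemma follows. □

*Proof of Theorem 2.2(i).* Fix $\theta$ and $\zeta>0$, and take $\eta=2r\zeta$. Minkowski's inequality gives $(E|\delta|^r)^{1/r}\le(E|\delta^*|^r)^{1/r}+2/\eta$. Letting $r\to\infty$ and using (2.5), we obtain

$$\operatorname{ess\,sup}|\delta|e^{-\zeta Q_\theta}\le\sup\delta^*e^{-\zeta Q_\theta}.$$

At any given point the concave function $\log\delta^*$ has a supergradient. Its $t$-component is positive, because $\delta^*\to\infty$ as $t\to\infty$. We can therefore choose $\zeta$ and $\theta$ so that the supremum on the right is attained at that point.

For each $\epsilon>0$, every point thus has a neighborhood in which $\delta\le(1+\epsilon)\delta^*$ a.e. Hence $\delta\le\delta^*$ a.e., and Lemma 2.2 applies. □

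This argument fails for the entropy loss. Its large values under $\delta^*$ come mostly from underestimation, and a small gain there could hide any change in the upper tail. The next lemma shows that the risk inequality leaves very little room for such a gain. Let

$$\mathcal E(y)=\int_y^\infty e^{-v}\frac{dv}v,\qquad\ell(z)=-\log\{n\phi(z)\},$$

so that $0\le\ell(z)\le C\min(1,z^{-\beta})$. For $0<\tau\le\gamma$ put

$$\eta_1=\tau+\gamma,\qquad\kappa=\frac{n\gamma}{2\tau},\qquad H=\frac2n\Bigl(\frac{\eta_1}\tau\Bigr)^{n/2}\asymp\kappa^{n/2},$$

$$K(d,s)=\int_{\eta_1}^\infty L(d\eta)f_n(s\eta)\,d\eta+H\,\mathcal E(\kappa\tau d)\,\tau f_n(s\tau).$$

Until the end of the proof of Theorem 2.3, $E$ and $P$ refer to the parameter $(\theta,\sigma^2)$ with $\sigma^2=1/\tau$. Define

$$D(\delta)=E\int_0^\infty\{K(\delta(X,s),s)-K(s/n,s)\}\,ds.$$

**Lemma 2.3.** *The function $K(d,s)$ is convex in $\log d$, with minimum at $d=s/n$. Suppose that $\delta^*\in\mathcal C$ and that the entropy risk of $\delta$ is nowhere larger than that of $\delta^*$. Then $D(\delta^*)<\infty$, and*

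$$H\,E\{\mathcal E(\kappa\tau\delta)-\mathcal E(\kappa\tau\delta^*)\}\ge D(\delta)-D(\delta^*),\tag{2.6}$$

$$D(\delta^*)-D(\delta)\le C\,E\int_0^\infty 1\{\delta(X,s)>\delta^*(X,s)\}\,\ell(\|X\|^2/s)\,e^{-\gamma s/C}\,\frac{ds}s,\tag{2.7}$$

*where $C$ depends only on $n$ and $p$.*

*Proof.* For $0\le\epsilon\le1/4$, define $K_\epsilon$ by inserting the weight $w(\eta)=(\eta/\eta_1)^{-\epsilon}$ in the integral in $K$. Put

$$A_\epsilon=\int_{\eta_1}^\infty\eta\,w(\eta)f_n(s\eta)\,d\eta,\qquad B_\epsilon=\int_{\eta_1}^\infty w(\eta)f_n(s\eta)\,d\eta.$$

The derivative of $K_\epsilon$ with respect to $\log d$ is

$$\dot K_\epsilon(d,s)=A_\epsilon d-B_\epsilon-He^{-n\gamma d/2}\tau f_n(s\tau).$$

The last term, with its sign, increases in $d$. Hence $K_\epsilon$ is convex in $\log d$, and

$$K_\epsilon(d',s)-K_\epsilon(d,s)\ge\dot K_\epsilon(d,s)\log(d'/d)+A_\epsilon d\,L(d'/d).\tag{2.8}$$

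Since $\partial_\eta\{\eta f_n(s\eta)\}=(n-s\eta)f_n(s\eta)/2$, integration by parts gives

$$A_\epsilon s/n-B_\epsilon=(2/n)\eta_1f_n(s\eta_1)-(2\epsilon/n)B_\epsilon.$$

Also $He^{-\gamma s/2}\tau f_n(s\tau)=(2/n)\eta_1f_n(s\eta_1)$. Thus $\dot K_\epsilon(s/n,s)=-(2\epsilon/n)B_\epsilon$ and $A_\epsilon s/n\ge B_\epsilon/2$. The case $\epsilon=0$ proves the first assertion. For $\epsilon>0$, (2.8) and the inequality $L(e^y)\ge y^2/2$, $y\ge0$, give

$$K_\epsilon(d,s)-K_\epsilon(s/n,s)\ge-4\epsilon^2B_\epsilon\ \text{ for all }d,\qquad\int_0^\infty B_\epsilon\,ds=1/\epsilon.\tag{2.9}$$

For $s/N\le d\le s/n$, the bounds $\gamma\le\eta_1\le2\gamma$ give $|\dot K_\epsilon(d,s)|\le Ce^{-\gamma s/C}/s$. Therefore

$$|K_\epsilon(\delta^*,s)-K_\epsilon(s/n,s)|\le C\,\ell(\|x\|^2/s)\,e^{-\gamma s/C}/s.\tag{2.10}$$

As $2\beta<1$, we have $E\|X\|^{-2\beta}\le C\tau^\beta$. Hence

$$E\int_0^\infty\ell(\|X\|^2/s)\,e^{-\gamma s/C}\,\frac{ds}s\le C\kappa^{-\beta},\tag{2.11}$$

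and in particular $D(\delta^*)<\infty$.

Now give the precision $\eta$ the finite prior $w(\eta)\,d\eta/\eta$ on $(\eta_1,\infty)$. Given $\eta$, give the mean the distribution $N_p(\theta,(\tau^{-1}-\eta^{-1})I_p)$. This device of Lehmann and Stein (1948) makes $X\sim N_p(\theta,\tau^{-1}I_p)$ for every $\eta$. Integrating the risk inequality shows that the left side of (2.6) is at least

$$E\int_0^\infty\{K_\epsilon(\delta,s)-K_\epsilon(s/n,s)\}\,ds-E\int_0^\infty\{K_\epsilon(\delta^*,s)-K_\epsilon(s/n,s)\}\,ds.$$

All terms are finite, because $\delta$, $\delta^*$ and $\delta_0$ have bounded risk. Let $\epsilon\to0$. Fatou's lemma applies to the first term by (2.9), and dominated convergence to the second by (2.10) and (2.11). This proves (2.6).

Finally, $K(\delta,s)\ge K(\delta^*,s)$ where $\delta\le\delta^*$, since $\delta^*\le s/n$. Elsewhere $K(\delta,s)\ge K(s/n,s)$. So (2.7) follows from (2.10). □

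*Proof of Theorem 2.2(ii).* **Step 1: choice of a loss.** Fix $u_0\in(0,1/2]$ with $L(u_0)\ge c_0$. For $\kappa\ge2$ define $g_\kappa$ on $[0,\infty)$ by

$$g_\kappa(L(u))=\{\mathcal E(\kappa u)-\mathcal E(\kappa u_0)\}_+,\qquad0<u\le1.$$

For $u<u_0$ we have $g_\kappa'(L(u))=e^{-\kappa u}/(1-u)$, which increases to $1$ as $u\downarrow0$. So $g_\kappa$ is convex and vanishes on $[0,c_0]$. It is therefore a positive mixture of the functions $(\cdot-c)_+$ with $c\ge c_0$, and (2.4) gives $Eg_\kappa(L(\tau\delta))\le Eg_\kappa(L(\tau\delta^*))$.

Put $G_\kappa(u)=g_\kappa(L(u))1\{u>1\}$. For every $u>0$, the quantity $g_\kappa(L(u))-G_\kappa(u)-\mathcal E(\kappa u)$ lies in $[-\mathcal E(\kappa u_0),0]$. Together with (2.6) this yields

$$EG_\kappa(\tau\delta)+H^{-1}\{D(\delta)-D(\delta^*)\}\le EG_\kappa(\tau\delta^*)+\mathcal E(\kappa u_0).\tag{2.12}$$

The function $G_\kappa$ is nonnegative and nondecreasing. For $u>1$, the point of $(0,1)$ with the same value of $L$ lies between $ue^{-u}$ and $ue^{1-u}$, by (2.1). Thus

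$$\mathcal E(\kappa ue^{1-u})-\mathcal E(\kappa u_0)\le G_\kappa(u)\le\min\{u,\mathcal E(\kappa ue^{-u})\},\qquad u>1.\tag{2.13}$$

**Step 2: the upper tail of $\delta$.** Fix $\theta$ and $0<v'<v<v''$. Choose $\gamma$ so that $\kappa=e^{v\tau}$, and let $\tau\to\infty$. By (2.13), $G_\kappa(\tau v'')\to\infty$, while $G_\kappa(\tau v')$ and $\mathcal E(\kappa u_0)$ are $O(e^{-M\tau})$ for every $M$. So (2.12) gives

$$P(\delta>v'')\le\tau E[\delta^*1\{\delta^*>v'\}]+Ce^{-nv\tau/2}\{D(\delta^*)-D(\delta)\}_++O(e^{-M\tau}).\tag{2.14}$$

Let $I_\theta(v)=\inf\{Q_\theta:\delta^*\ge v\}$. This function is finite and convex in $v$, hence continuous. By (2.5), for any measurable set $\Omega$,

$$\liminf_{\tau\to\infty}\frac2\tau\log P(\Omega)\ge-\operatorname*{ess\,inf}_\Omega Q_\theta,$$

and the first term on the right of (2.14) is at most $\exp\{-\tau I_\theta(v')/2+o(\tau)\}$. By (2.7) and (2.11), $D(\delta^*)-D(\delta)\le Ce^{-\beta v\tau}$. Comparing exponents and letting $v',v''\to v$, we find

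$$Q_\theta\ge\min\{I_\theta(v),(n+2\beta)v\}\quad\text{a.e. on }\{\delta>v\}.\tag{2.15}$$

**Step 3: $\delta\le\delta^*$ for large $Z$.** Let $s_v(x)\in[nv,Nv]$ solve $\delta^*(x,s)=v$. In the coordinates $(x,t)$, the set $\{\delta^*\ge v\}$ is the epigraph of the convex function $t_v(x)=\|x\|^2+s_v(x)$, and $t_v(0)=Nv$.

Consider a point $(x,t)$ with $\delta^*<v$, and let $2\theta$ be a subgradient of $t_v$ at $x$. Then the point lies in the open half-space $\{Q_\theta<I_\theta(v)\}$. Moreover,

$$2\|\theta\|\,\|x\|\ge t_v(x)-t_v(0)\ge\|x\|^2-pv,\qquad I_\theta(v)\le s_v(\theta)\le\frac v{\phi(\|\theta\|^2/(Nv))}.$$

Since $\phi(\infty)=1/n$, there is an $R$, independent of $v$, such that $\|x\|^2\ge Rv$ implies $I_\theta(v)\le(n+2\beta)v$. In that case (2.15) says that the half-space meets $\{\delta>v\}$ in a null set.

Countably many such half-spaces cover $\{\delta^*<v,\ \|x\|^2\ge Rv\}$. So $\{\delta^*<v<\delta,\ \|x\|^2\ge Rv\}$ is null for every rational $v$. At a point where $\delta>\delta^*$, choose a rational $v$ between $\delta^*$ and $\min(\delta,2\delta^*)$. We conclude that

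$$\delta\le\delta^*\quad\text{a.e. on }\{\|x\|^2>z_1s\},\qquad z_1=2R/n.$$

**Step 4: $\delta\le\delta^*$ everywhere.** The integrand in (2.7) is now known to vanish a.e. for $\|x\|^2>z_1s$. We have

$$P(\|X\|^2\le z_1s)\le C(\tau s)^{p/2}\exp\{-\tau\|\theta\|^2/2+\tau\|\theta\|(z_1s)^{1/2}\}.$$

In the limit of Step 2, $\tau^2/\gamma\to0$. So (2.7) improves to $D(\delta^*)-D(\delta)\le C\kappa^{-p/2}e^{-\tau\|\theta\|^2/2}$. Inserting this in (2.14) gives

$$Q_\theta\ge\min\{I_\theta(v),Nv+\|\theta\|^2\}=I_\theta(v)\quad\text{a.e. on }\{\delta>v\}.\tag{2.16}$$

The equality holds because $\delta^*=v$ at $(x,t)=(0,Nv)$. The covering argument of Step 3 now applies to all of $\{\delta^*<v\}$. Hence $\delta\le\delta^*$ a.e., and Lemma 2.2 completes the proof. □

For Stein's estimator the tail condition is needed only at $\lambda=0$, where that estimator is meant to do well.

**Theorem 2.3.** *Suppose that the entropy risk of $\delta$ is nowhere larger than that of $\delta^{ST}$, and that $\delta\ne\delta^{ST}$ on a set of positive measure. Then for every $c_0$ there are $c\ge c_0$ and $\sigma^2$ such that, at $\theta=0$,*

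$$P\{L(\delta/\sigma^2)>c\}>P\{L(\delta^{ST}/\sigma^2)>c\}.$$

*Proof.* Suppose not. Then (2.4), and hence (2.12), holds at $\theta=0$ with $\delta^*=\delta^{ST}$. Here $\ell(z)=0$ for $z\ge p/n$, so (2.16) follows at $\theta=0$ without Step 3. Since $Q_0=t$ and $I_0(v)=Nv$, it says that $\delta\le T/N$ a.e.

Consequently, at almost every point, either $\delta^*=s/n$ or $\delta\le\delta^*<s/n$. In both cases $\dot K_0(\delta^*,s)\log(\delta/\delta^*)\ge0$. Now take $\gamma=1$ and let $\tau\to0$, so that $\kappa=n/(2\tau)\to\infty$. By (2.8),

$$K(\delta,s)-K(\delta^*,s)\ge\delta^*L(\delta/\delta^*)\int_2^\infty\eta f_n(s\eta)\,d\eta.$$

The right side does not depend on $\tau$, and it is positive on a set of positive measure. The density of $X$ is at least $(\tau/2\pi)^{p/2}e^{-\|x\|^2/2}$. So the left side of (2.12) is at least $\kappa^{-N/2}/C$.

On the other hand $\tau\delta^*\le\tau T/N$, and $\tau T\sim\chi^2_N$. By (2.13),

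$$EG_\kappa(\tau\delta^*)\le C\int_1^\infty\mathcal E(\kappa ue^{-u})(ue^{-u})^{N/2}\,\frac{du}u.$$

For fixed $u_1>1$, the range $u\le u_1$ contributes an amount exponentially small in $\kappa$. The substitution $y=\kappa ue^{-u}$ bounds the rest of the integral by

$$\frac{\kappa^{-N/2}}{u_1-1}\int_0^\infty\mathcal E(y)\,y^{N/2-1}\,dy.$$

As $u_1$ is arbitrary, the right side of (2.12) is $o(\kappa^{-N/2})$. This is a contradiction. □

No bounded range of levels suffices in these theorems. We show this by a local perturbation of the kind used by Shao and Strawderman (1994) for the positive-part James–Stein estimator.

**Proposition 2.1.** *For every $c_1>0$ there is an estimator $\delta=\phi(Z)S$ which, at every parameter value, has smaller entropy risk than $\delta^{ST}$ and satisfies $P\{L(\delta/\sigma^2)\le c\}>P\{L(\delta^{ST}/\sigma^2)\le c\}$ for all $0<c\le c_1$.*

*Proof.* Let $\sigma^2=1$, and write $\delta^{ST}=T/\{N\vartheta(W)\}$, where $\vartheta(w)=\max[1,n/\{N(1-w)\}]$. Take disjoint nondegenerate compact intervals $\Delta_0<p/N<\Delta_1<\Delta_2$ in $(0,1)$. Put

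$$\delta_\epsilon=\delta^{ST}e^{\epsilon h(W)},\qquad h=-A1_{\Delta_0}+1_{\Delta_1}-B1_{\Delta_2},\qquad A\ge1\ge B>0.$$

Given $J=j$, the density of $(W,\log\delta^{ST})$ is

$$q_j(w,v)=C_j\,w^{p/2-1}(1-w)^{n/2-1}\vartheta^{N/2}(w\vartheta e^v)^j\exp\{N(v-\vartheta e^v)/2\}.$$

We shall make the following two quantities positive:

$$\frac{\partial_\epsilon P\{L(\delta_\epsilon)\le c\mid j\}}{b-a}=-\int h(w)\Bigl[\frac1{b-a}\int_{\log a}^{\log b}\partial_vq_j(w,v-\epsilon h(w))\,dv\Bigr]dw,$$

$$-\partial_\epsilon E\{L(\delta_\epsilon)\mid j\}=-E\Bigl\{h(W)\Bigl[\frac{(N+2j)e^{\epsilon h(W)}}{N\vartheta(W)}-1\Bigr]\Bigm|j\Bigr\}.$$

The first extends continuously to $c\in[0,c_1]$. By (2.1), at $\epsilon=0$ both square brackets have the sign of $j-N(\vartheta-1)/2$.

For $j=0$ and $\epsilon=0$, the interval $\Delta_0$ contributes zero and $\Delta_1$ a positive amount. Choose $B$ so small that both quantities are positive for all $c\in[0,c_1]$.

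For large $j$ and $0\le\epsilon\le1/A$, we have $\partial_vq_j=\{j+O(1)\}q_j$ on the relevant compact set, and the second bracket is positive and of order $j$. So $\Delta_0$ contributes positively. Since $w$ and $w\vartheta(w)$ are strictly increasing, the positive contribution of $\Delta_2$ exceeds the negative one of $\Delta_1$ by a factor that grows geometrically in $j$. Hence both quantities are positive for $j\ge j_0$, where $j_0$ does not depend on $A$.

For $1\le j<j_0$ and $\epsilon=0$, the contribution of $\Delta_0$ is a positive multiple of $A$. So a large $A$ makes both quantities positive. By continuity they remain positive for all $j<j_0$ and $c\in[0,c_1]$ when $\epsilon$ is small. Integrating in $\epsilon$ and averaging over $J$ completes the proof. □

Finally, universal admissibility in the second assertion of Corollary 2.1 cannot in general be replaced by ordinary admissibility, whatever $\phi$ is used.

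**Proposition 2.2.** *Let $n\ge18$. For all sufficiently large $p$, no estimator $\phi(Z)S$ is both universally minimax and admissible under the entropy loss.*

*Proof.* Within the class $\phi(Z)S$, the Bayes rule for a finitely supported prior on $\lambda$ is

$$\frac T{N+2E(J\mid W)}=\frac T{N\psi(Y)},\qquad Y=-\frac N2\log W.$$

Here $\psi(y)$ is the mean of $\xi=1+2J/N$ under a law proportional to $e^{-y\xi}\nu(d\xi)$, for some measure $\nu$ on $[1,\infty)$. In particular $\psi$ is nonincreasing.

An admissible $\delta=\phi(Z)S$ with finite risk is an a.e. limit of such rules. Indeed, on a finite set of values of $\lambda$, take the prior that minimizes the average excess risk of $\delta$ over the Bayes rule. The risks of the Bayes rule are continuous in the prior, so the first-order condition shows that this rule is as good as $\delta$ on the set. Let the sets increase to a dense set. By Helly's theorem a subsequence of the rules converges pointwise. The limit is as good as $\delta$, by Fatou's lemma and the continuity of the risk of $\delta$. By strict convexity it equals $\delta$ a.e.

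Suppose that the proposition fails for infinitely many $p$. Take $\sigma^2=1$ and $\lambda=(r-1)N$, with $r=1$ or $r=4/3$. Choose Bayes rules, with functions $\psi_p$, whose differences from the supposed estimators tend to zero in probability at both points. Along a subsequence, $\psi_p$ converges pointwise to a nonincreasing $\psi$ with values in $[1,\infty]$. Since $T/N\to r$ and $Y-S/(2r)\to0$ in probability, universal minimaxity gives

$$P\Bigl\{a\le\frac r{\psi(S/(2r))}\le b\Bigr\}\ge P(a\le S/n\le b)\quad\text{for all }c>0.\tag{2.17}$$

Let $r=1$. The right side of (2.17) is at least $(1-a)/C$. The left side is at most $P(S>2y)$ whenever $a>1/\psi(y)$. Hence $\psi(y)-1=O(y^{n/2}e^{-y})$ as $y\to\infty$.

If $\psi(y_1)<\infty$, the laws of $\xi$ at $y_1$ are tight. For $y>y_1$, $\psi(y)$ is then the mean under the law proportional to $e^{-(y-y_1)\xi}\nu_1(d\xi)$, where $\nu_1$ is a limit law on $[1,\infty)$. The decay just found forces $\nu_1((1,2))=0$. Thus $(\xi-1)(\xi-2)\ge0$ almost surely, and

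$$-\psi'=\operatorname{Var}\xi\ge(\psi-1)(2-\psi)$$

in the interior of $\{\psi<\infty\}$.

Now let $r=4/3$ and $c\to0$. The event on the left of (2.17) confines $\psi$ to an interval around $4/3$ of length $\{4/3+o(1)\}(b-a)$, on which $-\psi'\ge2/9+o(1)$. It therefore confines $S$ to an interval of length at most $\{16+o(1)\}(b-a)$. The mode of $f_n$ is $n-2$, so

$$n\le\frac{16f_n(n-2)}{f_n(n)}=16e\Bigl(1-\frac2n\Bigr)^{n/2-1}<\frac{16n}{n-2}.$$

This requires $n<18$. □

**Remark 2.1** By (2.1), $[\delta_0/b,\delta_0/a]$ is the shortest unbiased confidence interval for $\sigma^2$ of Tate and Klett (1959). Brewster and Zidek (1974), Goutis and Casella (1991) and Kubokawa (1994) give smooth improvements of the usual intervals for a given confidence level. By Theorem 2.1, replacing $\delta_0$ by one analytic estimator $\delta^U_\alpha$, $1\le\alpha<\infty$, works at all levels. The interval is shorter for every sample, and its coverage is larger at every parameter value. By Corollary 2.1, no other estimator used in this way attains that coverage at all levels and parameter values.

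**Remark 2.2** Under the entropy loss, the bound $\phi(z)\le(1+z)/N$ a.e. is necessary for universal admissibility. Indeed, by (2.1), $P(a\le\omega\chi^2_{N+2j}\le b)$ is strictly decreasing in $\omega\ge1/N$. Conditioning on $J$ and $W$ then shows that truncation at $T/N$ is a stochastic improvement.

Thus, if $\phi$ is concave, $\phi(0)\ge1/N$ and $0\le1/n-\phi(z)=O(z^{-\beta})$ for some $\beta>0$, the estimator $\phi(Z)S$ is universally admissible *if and only if* $\phi\le\phi^{ST}$. For example, the simple Bayes estimator $\phi(z)=(1+z)/\{n(1+A+z)\}$ of Maruyama and Strawderman (2006) is universally admissible for $A=p/n$, and not for $0<A<p/n$.
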